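# Seats and Symmetry: Sharp Bounds on the Cost of Zero Mean-Median Difference and Partisan Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeFord and Veomett determined which vote and seat shares are compatible with zero Mean-Median Difference (MM) and zero Partisan Bias (PB) when election data may be constructed freely. We fix the voters instead, and ask how many seats a party can be forced to give up when its plan must be redrawn so that $MM=PB=0$. We work with a continuously divisible population and with contiguous districts that need not be compact. For a party without a vote majority, seats beyond half of the chamber are not counted.

We find the worst-case loss exactly, in the limit of many districts. For one election with equal turnout it is $\frac32-\sqrt2\approx 8.6\%$ of the chamber. If district turnouts differ by a factor of at most $C$, it is $\frac{\sqrt{C+1}-1}{2(\sqrt{C+1}+1)}$. If both metrics must vanish exactly, and seats are counted, in each of a fixed number $k\ge2$ of elections, the loss is $\frac14$ for $C=1$ and $\frac12$ for every $C>1$. Finally, we construct a state in which convex districts can give the minority party nearly half of the seats, yet every convex plan with $MM=0$ or $PB=0$ gives it none.

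## 1 Introduction

The Mean-Median Difference and Partisan Bias are widely used to evaluate districting plans, and a value of zero is often presented as evidence of fairness. DeFord and Veomett [6] examined this practice in two studies. The first calculates the values each metric can take for a given vote share and seat share, over all constructed election data. The second shows, on 18 real maps, that extreme seat counts need not produce extreme metric values.

It is natural to ask how far these findings extend. The strongest extension would say that in every state a party can score zero on both metrics and still win essentially as many seats as geography and majority rule allow. We show that this is false, and we determine exactly by how much it can fail. We call that amount the *price of symmetry*.

### 1.1 Contributions

Our model has a divisible population and contiguous districts of arbitrary shape. In it we prove the following.

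- For one election, every plan can be redrawn so that $MM=PB=0$, with an explicit guarantee along the whole seats-votes curve (Theorem 2). For every odd number of districts, the guarantee for a minority of seats cannot be raised by even one seat (Theorem 3).
- For equal turnout and an odd number of districts, we find the largest number of seats compatible with zero scores in each individual state (Theorem 4).
- We find the limiting price for every fixed number of elections and every turnout ratio (Theorem 1, using Theorems 5 and 6).
- If districts must be convex, a symmetry requirement can take the minority party from nearly half of the seats to none, even with one election and equal turnout (Theorem 7).

Section 2 gives background and Section 3 gives definitions. The results are stated in Section 4 and proved in Appendix A.

## 2 Motivation and Background

### 2.1 Constructed Data and Fixed States

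A mapmaker cannot choose district vote shares freely, because the voters are already in place. The regions found in [6] therefore do not say what a symmetry requirement does in a given state. For that, one must compare the plans that meet the requirement with the other plans available in the same state.

The comparison has two readings. If the original plan is a gerrymander, the price is the most protection that the requirement can offer. If the original plan gives a minority reasonable representation, the price is the most harm that the requirement can do.

We vary two parameters that are prominent in [6]. The first is the ratio of the largest to the smallest district turnout. The second is the number of elections used: [6] describes a Wisconsin report that measured PB in 13 elections, and warns that mapmakers may optimize against such lists.

### 2.2 Earlier Work

Apart from [6], the closest work is that of DeFord et al. [5]. They show that in a four-district state, a limit on how lopsided a district can be may force nonzero scores whenever the minority wins a seat, and they observe this in Utah. The example in our Theorem 3 uses the same mechanism. Both [5] and Ratliff, Somersille, and Veomett [13] find, by computer search, extreme plans with good scores in particular states. To our knowledge, no sharp guarantee covering all states was known.

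Treating districts as mixtures of voters is standard in the theory of optimal gerrymandering [11, 12]. Gomberg, Pancs, and Sharma [8] characterize the attainable outcomes by majorization, an idea we use in Theorem 4. Soberón [14] observed that convex equipartitions let a majority party win every seat. Alexeev and Mixon [1] showed that compactness can conflict with a small Efficiency Gap. Our terminology follows the "price of fairness" [3].

## 3 Definitions and Known Facts

### 3.1 States, Plans, and Metrics

Fix a number of districts $n\ge3$, and put
$$q=\left\lfloor \frac{n-1}{2}\right\rfloor,\qquad h=\left\lfloor \frac n2\right\rfloor .$$

**Definition 1.** A *state* is the unit square with an integrable population density of total mass $n$. An *election* consists of an integrable density of ballots, positive exactly where the population density is, and a density of those ballots that are cast for party $A$. A *plan* is a partition of the state, up to null sets, into $n$ measurable districts of population 1. It is *contiguous* if each district is a polygon with connected interior, and *convex* if each district is convex.

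We write $V$ for party $A$'s statewide vote share, $V_i$ for its share in district $i$, and $\overline V$ for the mean of the $V_i$. The *turnout ratio* of a plan is its largest district turnout divided by its smallest. If this ratio is 1, then $\overline V=V$.

**Definition 2.** As in [6],
$$MM=\operatorname{median}(V_i)-\overline V,\qquad PB=\frac{\#\{i:V_i>\overline V\}-\#\{i:V_i<\overline V\}}{2n}.$$
A plan *passes* an election if $MM=PB=0$ in that election.

Two facts are immediate.

**(F1)** If $MM=0$ or $PB=0$, then at most $h$ shares are strictly above $\overline V$ and at most $h$ are strictly below.

**(F2)** If at most $q$ shares are strictly above a number $m$ and at most $q$ are strictly below, then the median is $m$.

For a plan $P$, let $W_P(\tau)=\#\{i:V_i>\tau\}$. Party $A$ wins $W_P:=W_P(\frac12)$ seats. After a uniform swing of $\frac12-\tau$ it wins $W_P(\tau)$ seats, so this function records the seats-votes curve.

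### 3.2 Blends

**Definition 3.** A *blend* of $P$ is the election data obtained from a doubly stochastic matrix $M$ by giving new district $i$ the fraction $M_{ij}$ of the population, ballots, and votes of old district $j$. The blend is *positive* if every $M_{ij}>0$.

A blend of a blend is a blend, and blending cannot increase the turnout ratio. The *uniform blend* has every $M_{ij}=\frac1n$. All of its districts have share $V$, so it passes every election.

Blends can be realized by measurable districts, by the theorem of Dvoretzky, Wald, and Wolfowitz [7]. We need a contiguous version, in the spirit of Hill [10], and we include a proof.

**Lemma 1.** *Given finitely many elections and a positive blend of a plan, some contiguous plan has exactly the ballot and vote totals of that blend in every district and election.*

### 3.3 The Price of Symmetry

When turnout is equal and $V\le\frac12$, (F1) shows that a passing plan gives party $A$ at most half of the seats. This is the intended effect of the metrics, and we do not count it as a loss. Accordingly, put $W_P^*=\min\{W_P,\frac n2\}$ if $V\le \frac12$, and $W_P^*=W_P$ otherwise.

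**Definition 4.** Given $k$ elections, the *loss* in replacing $P$ by $P'$ is the largest value of $(W_P^*-W_{P'})/n$ over those elections. The *price* of $P$ is the least loss over contiguous plans $P'$ that pass all $k$ elections. Let $\Pi_n(k,C)$ be the supremum of the price over all states, all lists of $k$ elections, and all plans with turnout ratio at most $C$ in each election.

## 4 Bounds

**Theorem 1.** *For fixed $k\ge1$ and $C\ge1$,*
$$
\lim_{n\to\infty}\Pi_n(k,C)=
\begin{cases}
\dfrac{\sqrt{C+1}-1}{2(\sqrt{C+1}+1)} & \text{if } k=1,\\[2mm]
1/4 & \text{if } k\ge2,\ C=1,\\[1mm]
1/2 & \text{if } k\ge2,\ C>1.
\end{cases}
$$
*In particular, the limit is $\frac32-\sqrt2$ when $k=C=1$.*

Theorem 1 follows from the results for a fixed number of districts, which we now state.

### 4.1 Bounds: One Election

Define the increasing function
$$F(w)=\frac{qw}{q+C\max\{n-q-w,\,0\}} .$$
Note that $F(w)\le w$, with equality for $w\ge n-q$.

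**Theorem 2.** *Fix one election, a plan $P$ with turnout ratio at most $C$, and $\epsilon>0$. There is a contiguous plan $P'$ with turnout ratio at most $C$ and $MM=PB=0$ such that*
$$
\begin{aligned}
W_{P'}(\tau-\epsilon)&\ge\min\{q,\lfloor F(W_P(\tau))\rfloor\} &&\text{for every }\tau,\\
W_{P'}(\tau-\epsilon)&\ge W_P(\tau) &&\text{for every }\tau<\overline V(P').
\end{aligned}
$$
*In particular, for small enough $\epsilon$ we have $W_{P'}\ge\min\{q,\lfloor F(W_P)\rfloor\}$.*

A single plan $P'$ serves for all swings. The second line says that, apart from the shift by $\epsilon$, party $A$ loses nothing under a swing that puts its mean share in $P'$ above $\frac12$.

**Theorem 3.** *Let $C\ge1$ and let $w$ be an integer with $1\le w\le\frac n2$. There is a state with $V<\frac12$ and a plan of rectangles with turnout ratio $C$ in which party $A$ wins $w$ seats, while every plan with $MM=0$ or $PB=0$ gives it at most*
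$$\frac{hw}{h+C(n-h-w)}$$
*seats. The share $V$ can be taken arbitrarily close to $\frac12$.*

For odd $n$ we have $h=q$, so this bound is exactly $F(w)$. With equal turnout we can also give the answer state by state.

**Theorem 4.** *Suppose $n$ is odd, ballots are proportional to population, and $V<\frac12$. Let $w_{\max}$ be the most seats party $A$ wins in any plan, and let $V_{\rm low}$ be its smallest vote share in a set of population $q$. For an integer $j\ge1$, the following are equivalent:*

1. *Some plan with $MM=0$ or $PB=0$ gives party $A$ at least $j$ seats.*
2. *Some contiguous plan with $MM=PB=0$ gives party $A$ at least $j$ seats.*
3. *$j\le\min\{q,w_{\max}\}$ and $j\left(\frac12-V\right)<q\,(V-V_{\rm low})$.*

For large $n$, the last inequality bounds the seat share by $\frac{V-V_{\rm low}}{1-2V}$. Setting $V_{\rm low}=0$ and exchanging the parties gives the curved boundary in Corollary 1 of [6].

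### 4.2 Bounds: Several Elections

With equal turnout, testing more elections does not weaken the guarantee for any one of them.

**Corollary 1.** *Suppose $P$ has turnout ratio 1 in each of $k$ elections, and designate one of them. Some contiguous plan passes all $k$ elections and gives party $A$ at least $\min\{q,\lfloor F(W_P)\rfloor\}$ seats in the designated one, where $C=1$.*

The price does rise when the party wants to keep its seats in two elections at once. For large $n$, further elections do not raise it again.

**Theorem 5.** *(a) Suppose $P$ has turnout ratio 1 in each of $k$ elections. Some contiguous plan $P'$ passes all of them and satisfies $W_{P'}\ge\frac qnW_P-2k-1$ in each. In each election with $V>\frac12$, it also satisfies $W_{P'}\ge W_P-2k-1$.*

*(b) There is a state with two elections, with ballots proportional to population and $V<\frac12$ in both, in which a plan of rectangles gives party $A$ $q$ seats in each. Every plan with $MM=0$ or $PB=0$ in the first election gives party $A$ at most $h$ seats in the two elections combined.*

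If turnout patterns differ between the elections, the condition $MM=0$ can remove every seat.

**Theorem 6.** *For every $C>1$ there is a state with two elections, with $V<\frac12$ in both, and a plan of rectangles with turnout ratios 1 and $C$ that gives party $A$ $q$ seats in each. Every plan with $MM=0$ in both elections gives party $A$ no seats in either.*

### 4.3 Bounds: Convex Districts

The plans built in Lemma 1 have long, winding districts. The next example shows that Theorem 2 has no analogue for convex districts.

**Theorem 7.** *Let $w,\ell\ge1$ be integers with $w+\ell<\frac n2$, and let $0<\theta<\frac{\ell}{2n}$. There is a state, with ballots proportional to population and $V<\frac12$, in which a plan of rectangles gives party $A$ $w$ seats, while every convex plan that gives party $A$ at least one seat has*
$$MM>\theta\qquad\text{and}\qquad PB\ge\frac12-\frac{w+\ell}{n}.$$

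For $n\ge5$ we may take $\ell=1$ and $w=q-1$, and the forced loss tends to $\frac12$. With ballots proportional to population it cannot be larger. Indeed, any two integrable densities in the plane can be simultaneously divided into $n$ equal parts by a convex partition [4]. Applying this to population and votes gives a convex plan with every $V_i=V$, whose loss is at most $\frac12$.

### 4.4 Bounds: Discussion

Table 1 shows the guarantee for a chamber of 101 seats. By Theorem 3, every entry is best possible.

| Seats in the original plan | 10 | 20 | 30 | 40 | 50 |
|---|---|---|---|---|---|
| Seats that can always be kept, $C=1$ | 5 | 12 | 21 | 32 | 49 |
| Seats that can always be kept, $C=3$ | 2 | 6 | 13 | 24 | 47 |

*Table 1: Optimal guarantees for one election and $n=101$.*

In a large chamber with equal turnout, the worst case occurs at a seat share of $1-\frac1{\sqrt2}\approx29\%$. A party that has drawn itself nearly half of the seats can keep almost all of them. A party with few seats may have to give up about half of what it has, even in a state whose vote is nearly tied.

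Turnout matters as well. At the ratio $C=4.4$ quoted in [6], the limiting price for one election is just under $20\%$.

Theorem 7 does not depend on demanding exactly zero. With $n=100$, $w=24$, $\ell=17$, and $\theta=0.08$, every convex plan that keeps either metric within the band $\pm0.08$ used in [6, 13] takes party $A$ from 24 seats to none. Theorem 6, in contrast, relies on $MM$ being exactly zero, and it makes no claim about PB alone.

## 5 Conclusion

For a divisible population and contiguous districts, the insensitivity to seats observed in [6] holds in every state, up to a loss that we have determined. With one election, equal turnout, and many districts, perfect scores on both metrics cost a party at most about $8.6\%$ of the chamber beyond what majority rule requires. No smaller constant works.

Two questions remain open. We do not know the price of requiring only $PB=0$ in several elections with unequal turnout and $n$ even. We also do not know the price when population density is uniform and the new districts must meet a given Polsby-Popper threshold.

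## Appendix A: Proofs

To *pool* some districts, or fractions of districts, is to mix them into one homogeneous material. The vote share of a mixture is the turnout-weighted average of the shares of its parts.

**Proof of Lemma 1.** Let $D_1,\dots,D_n$ be the old districts and put $\lambda_i=\sum_jM_{ij}\mathbf 1_{D_j}$. These functions sum to 1 and are bounded away from 0. Let $f=(f_1,\dots,f_r)$ be a basis for the span in $L^1$ of the population, ballot, and vote densities. It suffices to partition the square into polygons $E_i$ with connected interiors such that $\int_{E_i}f=\int\lambda_if$.

By linear independence, there are bounded functions $g=(g_1,\dots,g_r)$ with $\int f_ag_b=\delta_{ab}$. Let
$$Z=\Big\{z\in(\mathbb R^r)^n:\sum_iz_i=0\Big\},\qquad \lambda_i^z=\lambda_i+z_i\cdot g .$$
Choose a closed ball $B\subset Z$ about 0 on which all $\lambda_i^z$ are bounded away from 0. Then $\sum_i\lambda_i^z=1$ and $\int\lambda_i^zf=\int\lambda_if+z_i$.

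For $z\in B$ and $N\ge5$, divide the square into an $N\times N$ grid and cut each row into $n$ horizontal lanes. Label the lanes $1,\dots,n$ upward in odd rows and downward in even rows. In each cell, the fraction of the row's height taken by lane $i$ is the average of $\lambda_i^z$ over that cell, except near the vertical grid lines. Between distances $2N^{-2}$ and $N^{-2}$ from such a line the fractions change linearly to $\frac1n$, and within distance $N^{-2}$ they equal $\frac1n$.

Now redraw the left and right margins of width $N^{-2}$, joining consecutive rows by $n$ fixed, nested, polygonal U-turns, alternately on the right and on the left. The two unused row ends keep their lanes. Because the labels alternate, each U-turn joins lanes with the same label. The pieces labeled $i$ form a polygon $E_i^z$ with connected interior, whose vertices move continuously with $z$.

The error $e(z)_i=\int_{E_i^z}f-\int\lambda_i^zf$ defines a continuous map $e:B\to Z$. In each cell, the area of $E_i^z$ differs from the integral of $\lambda_i^z$ by at most $4N^{-3}$. Hence, if $f$ is continuous, $e\to0$ uniformly on $B$ as $N\to\infty$. The same holds for integrable $f$ by $L^1$ approximation, since $\mathbf 1_{E_i^z}$ and $\lambda_i^z$ take values in $[0,1]$.

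For large $N$, therefore, $-e$ maps $B$ into itself. Brouwer's theorem gives $z$ with $z+e(z)=0$, and for this $z$ we have $\int_{E_i^z}f=\int\lambda_if$. ∎

The next lemma converts a blend with tied middle districts into a contiguous plan that passes.

**Lemma 2.** *Fix one election. Suppose a blend $R$ has at most $q$ shares strictly above its mean $m$ and at most $q$ strictly below. For every $\epsilon>0$, some positive blend of $R$ has $MM=PB=0$ and changes each share by less than $\epsilon$. By Lemma 1, it is realized by a contiguous plan.*

**Proof.** If all shares equal $m$, use the uniform blend. Otherwise there is a district $H$ above $m$ and a district $L$ below $m$. Call the districts with share $m$ *central*. There are at least $n-2q\ge1$ of them, and we pool them so that they are identical.

For $0\le\delta\le\delta_0$, let every central district simultaneously exchange a fraction $\delta$ of its contents with $H$. For $-\delta_0\le\delta<0$, let each exchange a fraction $|\delta|$ with $L$. Write $m_\delta$ for the new central share. If $\delta_0$ is small, every other district stays strictly on its original side of $m_\delta$. By (F2),
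$$n\cdot MM=\sum_{i\text{ not central}}(m_\delta-V_i).$$
This is 0 at $\delta=0$. For $\delta>0$ the central share rises and the share of $H$ falls, so $MM>0$. Likewise $MM<0$ for $\delta<0$.

Next, let some fixed central districts exchange a further fraction $\gamma>0$ with $H$, and others with $L$, so that exactly $q$ districts lie above $m_\delta$ and exactly $q$ lie below. The remaining $n-2q$ central districts are still identical. Finally, mix the result with the uniform blend, giving the latter weight $\eta>0$.

Choose $\gamma$ small and then $\eta$ smaller. By compactness of $[-\delta_0,\delta_0]$, for every $\delta$ there are still exactly $q$ districts strictly on each side of the identical ones. The signs of $MM$ at $\pm\delta_0$ are also unchanged. By continuity, $MM=0$ for some $\delta$. There the mean equals the share of the identical districts, so $PB=0$. All changes are less than $\epsilon$ if $\delta_0,\gamma,\eta$ are small. ∎

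**Proof of Theorem 2.** Order the districts so that $V_1\ge\dots\ge V_n$, and scale the turnouts to lie in $[1,C]$. Represent district $i$ by the interval $(i-1,i]$, and let $v$ and $t$ be the step functions on $(0,n]$ giving share and turnout. Every district of every blend has turnout in $[1,C]$.

<u>Step 1:</u> *There is a blend $Q$ with at least $n-q$ shares at or above its mean, such that*
$$W_Q(\tau)\ge\lfloor F(W_P(\tau))\rfloor\quad\text{for all }\tau.\tag{1}$$

Let $(p,m)$ move along the graph of $v$, with its jumps filled in, from $(0,V_1)$ to $(n-q,V_{n-q})$. At each point of this path, $v\ge m$ on $(0,p)$ and $v\le m$ on $(p,n)$. Put
$$a=\int_0^pt\,(v-m),\qquad b=\int_p^nt\,(m-v),\qquad \alpha=\frac{q}{q+C(n-q-p)},\qquad\beta=\frac q{n-p}.$$
The function $\Psi=C\alpha a-\beta b$ is continuous along the path and is at most 0 at the start.

At the end of the path $\alpha=\beta=1$. If $\Psi\le0$ there, then $\sum_i(V_i-V_{n-q})\le a-b/C\le0$, and we take $Q=P$. Otherwise, fix a point of the path with $p<n-q$ and $\Psi=0$.

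Pool the fraction $1-\alpha$ of $(0,p)$ with the fraction $1-\beta$ of $(p,n)$. This pool has population $n-q-\alpha p>0$. Its share is exactly $m$, because
$$(1-\alpha)a-(1-\beta)b=\frac{n-q-p}{q}\,\Psi=0 .$$
Form $Q$ from three kinds of districts.

- Cut $(p,n)$ into $q$ intervals of length $1/\beta$. The unpooled part of each is a *low* district.
- Cut $(0,p)$, starting from the left, into intervals of length $1/\alpha$, the last possibly shorter. The unpooled part of each is a *high* district. Fill the last one to population 1 from the pool.
- Divide the rest of the pool into $n-q-\lceil\alpha p\rceil$ districts.

The $n-q$ districts that are not low have share at least $m$, and the low districts have share at most $m$. A district's share minus $m$ equals its part of $\int t(v-m)$ divided by its turnout. Since turnouts lie in $[1,C]$, the sum of these differences is at most $\alpha a-\beta b/C=0$. So the mean of $Q$ is at most $m$, as required.

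To check (1), let $w=W_P(\tau)$. If $\tau\ge m$, then $w\le p$, so $\alpha w\ge F(w)$. The first $\lfloor\alpha w\rfloor$ high districts come entirely from $(0,w)$ and have share above $\tau$.

If $\tau<m$, a district of $Q$ with share at most $\tau$ must be a low district whose interval overlaps $(w,n)$. There are at most $\lceil\beta(n-w)\rceil\le n-w$ of these. Hence $W_Q(\tau)\ge w\ge F(w)$.

<u>Step 2:</u> *Making the median equal to the mean.*

Let $U_1\ge\dots\ge U_n$ be the shares of $Q$, and represent its districts by unit intervals as before. For real $r\in[n-q,n]$, pool the material in $(q,r)$ and spread it evenly over that same interval. Call the resulting blend $R_r$, and let $m(r)$ be the share of the pool. Then:

- districts $1,\dots,q$ are unchanged and have share at least $m(r)$;
- districts $q+1,\dots,n-q$ have share $m(r)$;
- each later district $i$ has share between $\min\{U_i,m(r)\}$ and $m(r)$.

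Let $\Delta(r)$ be the sum of the shares of $R_r$ minus $n\,m(r)$. It is continuous in $r$, and $\Delta(n)\ge0$. Since $m(n-q)\ge U_{n-q}$, Step 1 gives
$$\Delta(n-q)\le\sum_{i\le q\text{ or }i>n-q}(U_i-U_{n-q})\le\sum_{i=1}^n(U_i-U_{n-q})\le0 .$$
Choose $r$ with $\Delta(r)=0$, and write $R=R_r$ and $m^*=m(r)$. Then $R$ has mean $m^*$ and satisfies the hypothesis of Lemma 2.

The top $q$ districts are unchanged, so $W_R(\tau)\ge\min\{q,W_Q(\tau)\}$ for every $\tau$. For $\tau<m^*$, the list above gives $W_R(\tau)\ge\max\{n-q,W_Q(\tau)\}$. This is at least $W_P(\tau)$, by (1) and because $F(w)=w$ for $w\ge n-q$.

<u>Step 3:</u> *Drawing the plan.*

Apply Lemma 2 to $R$ with $\epsilon/2$ to obtain $P'$. Then $W_{P'}(\tau-\epsilon)\ge W_R(\tau)$, which gives the first inequality. If $\tau<\overline V(P')$, then $\tau-\frac\epsilon2<m^*$, and so
$$W_{P'}(\tau-\epsilon)\ge W_R(\tau-\tfrac\epsilon2)\ge W_P(\tau-\tfrac\epsilon2)\ge W_P(\tau).$$
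For the final claim, choose $\epsilon$ with $W_P(\frac12+\epsilon)=W_P$ and set $\tau=\frac12+\epsilon$. ∎

**Proof of Theorem 3.** Fix any $u\in[0,\frac12)$, and divide a uniformly populated square into $n$ equal vertical strips. Let $X$ be the union of the first $w$ strips. Throughout $X$, the turnout rate is 1 and the vote share is $\frac12+\epsilon$. Elsewhere the turnout rate is $C$ and the share is $u$. For small $\epsilon$ we have $u<V<\frac12$.

In any plan, let $y_i$ be the fraction of district $i$'s ballots that come from $X$, ordered so that $y_1\ge\dots\ge y_n$. The district's vote share is $u+(\frac12+\epsilon-u)y_i$, and its population from $X$ is
$$\psi(y_i),\qquad\text{where }\psi(y)=\frac{Cy}{1+(C-1)y}.$$
Thus $\sum_i\psi(y_i)=w$. If $MM=0$ or $PB=0$, then $y_{n-h}\ge\overline y$ by (F1).

Let $j$ be the least integer exceeding the claimed bound. Suppose that, for a sequence $\epsilon\to0$, some such plan gives party $A$ at least $j$ seats. By compactness, there is a decreasing vector $y\in[0,1]^n$ with
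$$\sum_i\psi(y_i)=w,\qquad y_{n-h}\ge\overline y,\qquad y_1=\dots=y_j=1 .$$
In particular $j\le w\le n-h$. From $n\overline y\ge j+(n-h-j)\overline y$ we obtain $\overline y\ge\frac j{h+j}$. Since $\psi$ is increasing,
$$w\ge j+(n-h-j)\,\psi\!\left(\frac j{h+j}\right)=j+\frac{(n-h-j)\,Cj}{h+Cj}=\frac{j\,(h+C(n-h))}{h+Cj}.$$
This rearranges to $j\,(h+C(n-h-w))\le hw$, contradicting the choice of $j$. So every sufficiently small $\epsilon$ gives the required state. ∎

**Proof of Theorem 4.** Clearly (2) implies (1).

Assume (1). Here $\overline V=V$ and $h=q$. By (F1), $j\le q$ and the top $n-q$ shares are all at least $V$. Their total excess over $V$ is therefore greater than $j(\frac12-V)$. It equals the total deficit of the bottom $q$ shares, which is at most $q(V-V_{\rm low})$. Since also $j\le w_{\max}$, (3) holds.

Assume (3). Rank the population by decreasing local vote share and cut it into $n$ equal groups, forming a plan $P$. Its first $j$ districts have average share above $\frac12$, since $j\le w_{\max}$. Its last $q$ districts have average share $V_{\rm low}$.

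For $d$ slightly larger than $\frac12-V$, consider the vector with $j$ entries $V+d$, then $n-q-j$ entries $V$, then $q$ entries $V-jd/q$. Its partial sums are linear between the indices $0,j,n-q,n$. At those indices they are at most the partial sums for $P$, with equality at $0$ and $n$. The partial sums for $P$ are concave, so the inequality holds at every index.

Thus the vector is majorized by the share vector of $P$, and so it is the image of that vector under a doubly stochastic matrix [9]. Lemma 2, applied to this blend, gives (2). ∎

**Proof of Corollary 1.** If $W_P\in\{0,n\}$ in the designated election, use the uniform blend. Otherwise pool the districts won in that election, separately pool the districts lost, and run the proof of Theorem 2 starting from this blend.

Each resulting district consists of a fraction $x_i$ of the first material and $1-x_i$ of the second. Since turnouts are equal, the shares in every election are an affine function of $x_i$. In the designated election this function is not constant. Affine maps preserve the condition $MM=PB=0$, so the blend passes every election. Lemma 1 realizes it in all of them at once. ∎

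**Proof of Theorem 5.**

<u>Part (a).</u> Call the vector in $\mathbb R^k$ of a district's shares minus the statewide shares its *deviation*. Let $u_i$ be the deviation of district $i$ of $P$, so that $\sum_iu_i=0$. Consider the $z\in[0,1]^n$ satisfying
$$\sum_iz_i=q,\qquad\sum_iz_iu_i=0,\qquad\sum_{i\text{ won by }A}z_i=\frac qnW_P\ \text{ in each election}.$$
This polytope contains the constant vector $q/n$. As in [2], we choose a vertex. It has at most $2k+1$ fractional coordinates, since there are $2k+1$ equations.

Keep each district with $z_i=1$. Pool the fractions $z_i$ of the districts with $0<z_i<1$, and divide this pool into districts, making $q$ districts so far. Their deviations sum to 0. Pool everything else and divide it into $n-q$ districts, each of deviation 0.

Mix in a small multiple of the uniform blend, obtaining a positive matrix with rows $\rho_1,\dots,\rho_n$. The first $q$ rows have deviations $d_1,\dots,d_q$ summing to 0, and the others have deviation 0. For small $\gamma>0$, make the replacements
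$$\rho_{q+i}\mapsto\rho_{q+i}-\gamma(\rho_i-\rho_n)\quad(1\le i\le q),\qquad \rho_n\mapsto\rho_n+\gamma\sum_{i\le q}(\rho_i-\rho_n).$$
These involve distinct rows, since $2q<n$. The matrix is still positive and doubly stochastic. Its deviations are $d_1,\dots,d_q$, then $-\gamma d_1,\dots,-\gamma d_q$, then $n-2q$ zeros. So in each election, the numbers of shares above and below the mean are equal and at most $q$. The blend therefore passes every election, and Lemma 1 gives $P'$.

In each election, at least $\frac qnW_P-2k-1$ winning districts were kept whole, and they still win if the perturbations are small. If $V>\frac12$, the last $n-q$ districts also win, and $n-q+\frac qnW_P\ge W_P$.

<u>Part (b).</u> Take $n$ equal vertical strips with uniform population and turnout, and let $\delta=\frac1{8n}$. The local shares in the two elections are $(\frac12+\delta,\frac12-\delta)$ throughout $q$ strips, $(\frac12-\delta,\frac12+\delta)$ throughout another $q$, and $(0,0)$ in the rest. In both elections $V=\frac qn\le\frac12-4\delta$.

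By (F1), a plan with $MM=0$ or $PB=0$ in the first election has at least $n-h$ districts with share at most $V$ in that election. A district's two shares differ by at most $2\delta$, so these districts are lost in both elections. A district's two shares also sum to at most 1, so each of the remaining districts is won at most once. ∎

**Proof of Theorem 6.** Take $n$ equal vertical strips with uniform population, and let $X$ be the union of $q$ of them. In both elections the local share is $\frac12+\frac1{2n}$ in $X$ and 0 elsewhere. Turnout is uniform in the first election. In the second, the turnout rate outside $X$ is $C$ times the rate inside.

Let $x_i$ be district $i$'s population from $X$. Its two vote shares are $\frac12+\frac1{2n}$ times $x_i$ and $\varphi(x_i)$ respectively, where
$$\varphi(x)=\frac{x}{C-(C-1)x}.$$
On $[0,1]$, the function $\varphi$ is increasing and strictly convex, and $\varphi(x)\le x$.

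Let $x^-\le x^+$ be the two middle values of the $x_i$, which coincide if $n$ is odd. Let $L$ be the secant line of $\varphi$ through these points, or the tangent line if they coincide. No $x_i$ lies strictly between $x^-$ and $x^+$. Hence $\varphi(x_i)\ge L(x_i)$, with equality only if $x_i\in\{x^-,x^+\}$. If $MM=0$ in the first election, then
$$\operatorname{mean}\varphi(x_i)\ge L(\operatorname{mean}x_i)=L(\operatorname{median}x_i)=\operatorname{median}\varphi(x_i).$$
If also $MM=0$ in the second election, equality holds, so every $x_i$ is $x^-$ or $x^+$. Then $x_i\le x^-+x^+=\frac{2q}n\le1-\frac1n$. Every share in either election is thus at most $\frac12(1+\frac1n)(1-\frac1n)<\frac12$. ∎

**Proof of Theorem 7.** Place the population uniformly in four square towns, as follows.

| Town | Location | Population | Share for $A$ |
|---|---|---|---|
| North | $[0.4,0.6]\times[0.8,1]$ | $\nu$ | $1$ |
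| South | $[0.4,0.6]\times[0,0.2]$ | $w-\nu$ | $\frac12-\frac{\nu}{2w}$ |
| West | $[0,0.2]\times[0.4,0.6]$ | $\ell$ | $0$ |
| East | $[0.8,1]\times[0.4,0.6]$ | $n-w-\ell$ | $u$ |

Normalize ballots to equal population. North and South together hold $\frac w2+\frac{\nu^2}{2w}$ votes for party $A$, so
$$n(u-V)=(w+\ell)u-\frac w2-\frac{\nu^2}{2w}.$$
Choose $u<\frac12$ close to $\frac12$, and then $\nu>0$ small, so that $u-V>\theta$, South's share is at least $u$, and $\nu+(1-\nu)u<\frac12$.

In a plan of vertical strips of equal population, $w$ strips divide North and South evenly among them. Party $A$ wins exactly these.

Now let $D$ be a district won by party $A$ in any convex plan. It must draw population from North, the only town with share above $\frac12$. It must also draw from South, since otherwise its share is at most $\nu+(1-\nu)u$. So the interior of $D$ contains a segment from North to South. Every segment from West to East crosses this one, and therefore no other district draws from both West and East.

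Each district that draws from East thus either is $D$ or draws nothing from West. In both cases its share is at least $u$. There are at least $n-w-\ell>\frac n2$ such districts. Hence $MM\ge u-V>\theta$, and
$$PB\ge\frac{(n-w-\ell)-(w+\ell)}{2n}=\frac12-\frac{w+\ell}n .\qquad∎$$

**Proof of Theorem 1.** By Lemma 1, the uniform blend is realized by a contiguous plan. It passes every election, and gives party $A$ every seat when $V>\frac12$. Hence $\Pi_n(k,C)\le\frac12$ always.

<u>Case 1:</u> $k=1$.

By the remark above, we may assume $V\le\frac12$. For $w=sn\le\frac n2$, both the guarantee in Theorem 2 and the bound in Theorem 3 equal
$$\frac{sn}{1+C(1-2s)}+O_C(1),$$
uniformly in $s$. For $w>\frac n2$, the guarantee is $\frac n2-O_C(1)$, since $F$ is increasing. So the limit is the maximum of $s-\frac s{1+C(1-2s)}$ over $0\le s\le\frac12$.

Put $c=\sqrt{C+1}$ and $x=1+C(1-2s)\in[1,c^2]$. Then
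$$s-\frac sx=\frac{c^2+1-x-c^2/x}{2C}\le\frac{(c-1)^2}{2(c^2-1)}=\frac{c-1}{2(c+1)},$$
with equality at $x=c$.

<u>Case 2:</u> $k\ge2$, $C=1$.

For every $w$ we have $\min\{w,\frac n2\}-\frac qnw\le\frac{n-q}2$. The examples for two elections extend to $k$ elections by repeating one of them. Theorem 5 therefore gives
$$q-\frac h2\le n\,\Pi_n(k,1)\le\frac{n-q}2+2k+1,$$
and the limit is $\frac14$.

<u>Case 3:</u> $k\ge2$, $C>1$.

Theorem 6, again with one election repeated, gives $\Pi_n(k,C)\ge\frac qn$. The limit is therefore $\frac12$. ∎
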